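# Testing additive integrality gaps for objectives of one sign

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how to decide whether the integer programs $\min\{c^{\mathrm T}x : Ax=b,\ x\ge 0 \text{ integral}\}$, with $d$ rows and $n$ columns, have additive integrality gap at most $\gamma$ for all right-hand sides $b$. Eisenbrand, Hähnle, Pálvölgyi and Shmonin gave a polynomial test for fixed $d$ and $\gamma$ and the all-one objective. For fixed $d$ and $\gamma$, we give a test for every positive objective that is polynomial in the input length and in the ratio $\kappa$ of the largest cost to the smallest. This covers all positive costs given in unary, with $A$ given in binary. The running time is $\kappa^d n^{\lfloor d/2\rfloor+\gamma+1}$ times a function of $d$ and $\gamma$ and a polynomial of absolute degree. The earlier analysis gives an exponent of order $d(d+\gamma)$. For negative objectives with bounded relaxations, a corresponding bound holds with no dependence on $\gamma$. Testing is NP-hard for $\gamma=1$ and $d\le 2$ if $\kappa$ is unrestricted, or if zero costs or mixed signs are allowed.

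**Mathematics Subject Classification** 90C10 · 52C07 · 52B20 · 68Q25

## 1 Introduction

A standard lower bound for the integer program

$$\mathrm{IP}_c(b)=\min\{c^{\mathrm T}x : Ax=b,\ x\ge 0 \text{ integral}\}\tag{1}$$

is the value of its relaxation

$$\mathrm{LP}_c(b)=\min\{c^{\mathrm T}x : Ax=b,\ x\ge 0\}.\tag{2}$$

Here $A\in\mathbb Z^{d\times n}$ has rank $d$, the vectors $b$ and $c$ are integral, and an infeasible program has value $\infty$. Throughout, $A^{\mathrm T}y\le c$ is assumed to be solvable, so that neither value is $-\infty$.

One would like to know how good this bound is for a given pair $(A,c)$, whatever the right-hand side. Let $\gamma\ge0$ be an integer. Following [8], the pair has *additive integrality gap at most $\gamma$* if

$$\mathrm{IP}_c(b)\le\lceil \mathrm{LP}_c(b)\rceil+\gamma\tag{3}$$

for all $b\in\mathbb Z^d$ for which (2) is feasible. The case $\gamma=0$ is the integer rounding property of Baum and Trotter [5]. It can be recognized in polynomial time for fixed $d$ with the Hilbert basis test of Cook, Lovász and Schrijver [6]. For variable $d$, recognizing Hilbert bases is coNP-complete [13].

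Eisenbrand, Hähnle, Pálvölgyi and Shmonin [8] showed that testing (3) is NP-hard for $d=\gamma=1$, and polynomial for fixed $d$ and $\gamma$ if $c$ is the all-one vector $\mathbf 1$. Their algorithm relies on the fact that the relevant integer solutions use only $O(d+\gamma)$ columns, counted with multiplicity. It lists these solutions and searches an arrangement of $n^{O(d+\gamma)}$ hyperplanes in dimension $d+1$, which leads to an exponent of order $d(d+\gamma)$.

For weighted objectives the number of columns is no longer bounded. The pair $A=(1,\ M+2)$, $c^{\mathrm T}=(1,\ M)$ has gap 1, and every right-hand side attaining this gap needs more than $M/2$ columns. Listing solutions then puts the costs into the exponent.

### 1.1 Contribution of this paper

We show that, for objectives of one sign, the costs need not enter the exponent. Let $L$ be the binary length of the input and $\kappa=\max_j|c_j|/\min_j|c_j|$. The exponent in $L^{O(1)}$ is always an absolute constant.

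(a) If all entries of $c$ are positive, one can test whether $(A,c)$ has gap at most $\gamma$ in time
$$\bigl(6\kappa(g+1)^2\bigr)^d\,(n+1)^{\lfloor d/2\rfloor+g}\,L^{O(1)},\qquad g=\Bigl\lceil\frac{\gamma+1}{\min_j c_j}\Bigr\rceil\le\gamma+1 .$$
If all entries are negative, the same bound holds with $g=0$, and the gap can be computed exactly within this time.

(b) For $\gamma=1$, testing is NP-hard if $d=1$ and the costs are positive (or negative) but given in binary. It is also NP-hard if $d=1$ and $c\in\{0,1\}^n$, and if $d=2$ and $c\in\{-1,1\}^n$.

(c) For $c=\mathbf 1$, testing is W[1]-hard with parameter $\gamma$ when $d=1$. It is co-W[1]-hard with parameter $d$ for every fixed $\gamma$.

Result (a) is the main one. It extends the polynomial test of [8] from the all-one objective to all positive objectives with polynomially bounded ratio. For the all-one objective itself, it lowers the exponent to $\lfloor d/2\rfloor+\gamma+O(1)$. It does not contain the test of [6], which handles arbitrary $c$ when $\gamma=0$.

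By (b), neither the sign condition nor the dependence on $\kappa$ can be dropped unless P = NP. By (c), the exponent has to depend on both $d$ and $\gamma$ unless FPT = W[1]. We do not prove that it has to grow linearly.

The proof of (a) runs as follows. We subtract a constant from all costs, which rewards solutions for using many columns. An integer solution that is almost optimal for the old costs cannot use many more columns than a fractional solution that is optimal for the new ones. By counting, a small gap therefore forces the optimal bases for the new costs to have small determinants. These bases triangulate the same cone as the old ones, and it follows that the whole region in which (3) must be checked contains few integer points. One shortest path computation then solves all the relevant integer programs, however many columns their solutions use.

### 1.2 Related work

The closest earlier result is [8], and we know of no later extension of its algorithm. For a fixed number of variables, the maximum gap over the integer feasible right-hand sides can be computed in polynomial time by results of Hoşten and Sturmfels [10] and Eisenbrand and Shmonin [9]. Bach, Eisenbrand, Rothvoss and Weismantel [4] decide $\forall\exists$-statements with a fixed number of rows in time polynomial in the largest matrix entry. In (a), both the number of variables and the entries of $A$ are unrestricted.

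Aliev [2] proved that the gap of group problems is NP-hard to compute, and Aliev, Henk and Oertel [3] bounded the gaps of knapsack problems. The hardness proof in [8] starts from the Frobenius problem, which is now known to be $\Sigma_2^p$-complete [12, 14]. Our reductions for $d=1$ and positive $A$ pass through the local postage stamp problem, which Shallit [17] showed to be NP-hard under Turing reductions.

Several tools are borrowed. The restriction to small right-hand sides, and the idea of maximizing $\mathbf 1^{\mathrm T}x$ to bound the length of integer solutions, go back to [6] and are used in [8]. Half-open decompositions of triangulations appear in [11]. The reflection in Lemma 3 is the one behind Stanley's reciprocity theorem [18], and its use resembles Seidel's proof of the asymptotic upper bound theorem [16].

### 1.3 Some basic definitions and notation

The columns of $A$ are $a_1,\dots,a_n$, and $\operatorname{cone}(A)=\{Ax:x\ge0\}$. For $x\ge0$ we write $|x|=\mathbf 1^{\mathrm T}x$. The rank assumption is no restriction, since unimodular row operations turn redundant rows into zero rows.

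A *witness* is an integral $b\in\operatorname{cone}(A)$ that violates (3). Finite values of (1) are integers, so $b$ is a witness exactly when

$$\mathrm{IP}_c(b)-\mathrm{LP}_c(b)\ge\gamma+1.\tag{4}$$

The left side of (4) does not change if $c$ is replaced by $c-A^{\mathrm T}y$ for any rational $y$.

A *basis* is a set $B$ of $d$ indices for which the submatrix $A_B$ is nonsingular. Let $u\in\mathbb Q^n$ be such that $A^{\mathrm T}y\le u$ is solvable. Replace each $u_j$ by $u_j+\varepsilon^j$, for a sufficiently small $\varepsilon>0$ of polynomial encoding length. The resulting polyhedron is nondegenerate. We denote by $\mathcal B(u)$ the set of bases of its vertices, and put

$$\Delta(u)=\sum_{B\in\mathcal B(u)}|\det A_B| .$$

We use three standard facts from linear programming, see [15].

- The cones $\operatorname{cone}(A_B)$, $B\in\mathcal B(u)$, cover $\operatorname{cone}(A)$ and have disjoint interiors.
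- If $x\ge0$ is supported on some $B\in\mathcal B(u)$, then $\mathrm{LP}_u(Ax)=u^{\mathrm T}x$.
- A search through the graph of the polyhedron lists $\mathcal B(u)$ in polynomial time per basis.

For a basis $B$, let $\Pi(B)=\mathbb Z^d\cap A_B[0,1)^d$. We also need two variants. Fix $\theta\in\mathbb Q^d$ such that $A_B^{-1}\theta$ has no zero entry for any basis $B$; the vector $(1,\varepsilon,\dots,\varepsilon^{d-1})$ will do. Let $\Pi^{\pm}(B)$ be the set of $b\in\mathbb Z^d$ with $b\pm t\theta\in A_B(0,1)^d$ for all small $t>0$.

Each of these three sets consists of the integer points of $A_B(I_1\times\dots\times I_d)$, where every $I_j$ is $[0,1)$ or $(0,1]$. It is therefore a system of representatives of $\mathbb Z^d/A_B\mathbb Z^d$. It has $|\det A_B|$ elements, which can be listed in polynomial time per element using the Hermite normal form. Since the cones have disjoint interiors, the sets $\Pi^+(B)$, $B\in\mathcal B(u)$, are pairwise disjoint, and so are the sets $\Pi^-(B)$.

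## 2 Small gaps and small determinants

In this section we show that a small gap confines the search for witnesses to a small set of integer points. We allow a little more generality than in (a). Let $y\in\mathbb Q^d$ be such that the entries of

$$w=c-A^{\mathrm T}y$$

are all positive or all negative. Put $\mu=\min_j|w_j|$ and $\kappa=\max_j|w_j|/\mu$. By (4), witnesses may be defined with $w$ in place of $c$. The first lemma is standard.

**Lemma 1** *For every integral $b\in\operatorname{cone}(A)$ there are $B\in\mathcal B(w)$ and $b'\in\Pi(B)$ with*
$$\mathrm{IP}_w(b')-\mathrm{LP}_w(b')\ge \mathrm{IP}_w(b)-\mathrm{LP}_w(b).$$

*Proof* Write $b=Ax$ with $x\ge0$ supported on some $B\in\mathcal B(w)$, and let $b'=b-A\lfloor x\rfloor$. Then $\mathrm{LP}_w(b)=\mathrm{LP}_w(b')+w^{\mathrm T}\lfloor x\rfloor$ and $\mathrm{IP}_w(b)\le\mathrm{IP}_w(b')+w^{\mathrm T}\lfloor x\rfloor$. □

To bound the determinants of these bases, we pass to an auxiliary objective $u$. If $w>0$, let

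$$g=\Bigl\lceil\frac{\gamma+1}{\mu}\Bigr\rceil,\qquad \lambda=\frac{2g}{2g+1}\,\mu,\qquad u=w-\lambda\mathbf 1 .$$

All entries of $u$ are then at least $\mu/(2g+1)$. If $w<0$, let $g=0$ and $u=-\mathbf 1$.

In both cases $\mathcal B(u)$ is defined. In the first, the zero vector is dual feasible for $u$. In the second, a dual feasible vector for $w$, divided by $\mu$, is dual feasible for $u$. We set

$$s=\lfloor d/2\rfloor+g$$

and, for $t\ge0$,

$$R(t)=\{Ax\in\mathbb Z^d : x\ge0 \text{ is supported on a basis in }\mathcal B(u),\ |x|\le t\}.$$

**Lemma 2** *Every $b\in R(d/2)$ that is not a witness is a sum of at most $s$ columns of $A$, with repetitions allowed.*

*Proof* Write $b=Ax$ as in the definition of $R(d/2)$. Since $b$ is not a witness, there is an integral $z\ge0$ with $Az=b$ and

$$w^{\mathrm T}z<\mathrm{LP}_w(b)+\gamma+1\le w^{\mathrm T}x+\gamma+1 .$$

Since $x$ is optimal for $u$, we also have $u^{\mathrm T}z\ge u^{\mathrm T}x$. If $w<0$, this says $|z|\le|x|\le d/2$, and we are done. If $w>0$, subtracting the second inequality from the first gives

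$$\lambda(|z|-|x|)<\gamma+1\le g\mu .$$

Hence $|z|<d/2+g+1/2$. As $|z|$ is an integer, $|z|\le s$. □

The next lemma shows that $R(d/2)$ is large enough to control all determinants in $\mathcal B(u)$.

**Lemma 3** *There is a map $\psi$ from $\bigcup_{B\in\mathcal B(u)}\Pi^+(B)$ to $R(d/2)$ under which every point has at most two preimages. Given $B$ and $b\in\Pi^+(B)$, one can compute $\psi(b)$ in polynomial time. In particular, $\Delta(u)\le2|R(d/2)|$.*

*Proof* Let $b=A_Bx\in\Pi^+(B)$, where $x\in[0,1]^d$. If $|x|\le d/2$, put $\psi(b)=b$. Otherwise put $\psi(b)=A_B(\mathbf 1-x)$. This point lies in $\Pi^-(B)$, and it lies in $R(d/2)$ because $|\mathbf 1-x|<d/2$.

The map is clearly injective on the points of the first kind. It is injective on those of the second kind because the sets $\Pi^-(B)$ are pairwise disjoint, so that $\psi(b)$ determines $B$ and then $b$. □

We now return to the objective $w$. Let $\rho=(d\kappa+g)(2g+1)$.

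**Lemma 4** *Let $B\in\mathcal B(w)$ and let $b$ be an integer point of $A_B[0,1]^d$. Then $b\in R(\rho)$. Moreover, if $z\ge0$ is integral with $Az=b$ and $w^{\mathrm T}z<\mathrm{LP}_w(b)+\gamma+1$, then $Az'\in R(\rho)$ for every integral $z'$ with $0\le z'\le z$.*

*Proof* We have $|\mathrm{LP}_w(b)|\le d\kappa\mu$. Let $b'$ be $b$ or $Az'$, and write $b'=Ax'$ with $x'\ge0$ supported on a basis in $\mathcal B(u)$. We show that $|x'|\le\rho$.

If $w>0$, then $\mathrm{LP}_w(b')\le \mathrm{LP}_w(b)+\gamma+1$. Since $u\le w$, we get

$$\frac{\mu}{2g+1}\,|x'|\le u^{\mathrm T}x'=\mathrm{LP}_u(b')\le\mathrm{LP}_w(b')\le(d\kappa+g)\mu .$$

If $w<0$, there is a solution $x''\ge x'$ of $Ax''=b$, namely $x'$ or $x'+z-z'$. Thus

$$-\mu|x'|\ge w^{\mathrm T}x''\ge\mathrm{LP}_w(b)\ge-d\kappa\mu . \qquad\square$$

**Lemma 5** *One has $\Delta(w)\le|R(\rho)|\le\bigl(6\kappa(g+1)^2\bigr)^d\,\Delta(u)$.*

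*Proof* By Lemma 4, the disjoint sets $\Pi^+(B)$, $B\in\mathcal B(w)$, lie in $R(\rho)$. This gives the first inequality.

Every point of $R(\rho)$ has the form $b+A_Bk$ with $B\in\mathcal B(u)$, $b\in\Pi(B)$ and $k\in\mathbb Z^d_{\ge0}$, $|k|\le\rho$. There are $\Delta(u)$ choices for $(B,b)$. The number of choices for $k$ is

$$\binom{\lfloor\rho\rfloor+d}{d}\le\bigl(3(\rho/d+1)\bigr)^d .$$

Finally, $\rho/d+1\le\kappa\bigl((g+1)(2g+1)+1\bigr)\le2\kappa(g+1)^2$. □

**Theorem 1** *Suppose that the entries of $w=c-A^{\mathrm T}y$ are all positive or all negative, and that $(A,c)$ has gap at most $\gamma$. Then*

$$\Delta(u)\le2(n+1)^s\qquad\text{and}\qquad \Delta(w)\le|R(\rho)|\le2\bigl(6\kappa(g+1)^2\bigr)^d(n+1)^s .$$

*Proof* At most $(n+1)^s$ vectors are sums of at most $s$ columns. So $|R(d/2)|\le(n+1)^s$ by Lemma 2. Now apply Lemmas 3 and 5. □

For $c=\mathbf 1$, $y=0$ and odd $d$, the exponent $s=\lfloor d/2\rfloor+\gamma+1$ in Theorem 1 is best possible. Take a block diagonal matrix with $\lfloor d/2\rfloor$ blocks having the columns $\binom 1j$, $0\le j\le m$, and one further block consisting of a row with entries $jm^l$, $1\le j\le m$, $0\le l\le\gamma$. In the first blocks, (1) and (2) have the same value. The last block has gap at most $\gamma$, by expansion in base $m$. For fixed $d$ and $\gamma$ we have $n=O(m)$, while $\Delta(u)=\Delta(w)=m^{\lfloor d/2\rfloor}m^{\gamma+1}$.

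## 3 Hardness of gap testing

In this section we prove results (b) and (c). The algorithm in Sect. 4 does not depend on them.

We use the following *zero-sum problem*: given nonempty lists $S_1,\dots,S_k\subseteq\mathbb Z^K$, decide whether there are $v_i\in S_i$ with $v_1+\dots+v_k=0$. The clique problem, which is NP-hard and W[1]-hard in the clique size [7], reduces to it by a familiar encoding, cf. [1].

Suppose that we look for a clique of size $h\ge3$ in a graph on $\{1,\dots,N\}$ with at least one edge. For each pair of the $h$ positions in the clique we create a list. It has one vector for each way of placing adjacent vertices in these two positions. For each position, we order the $h-1$ lists that involve it, and create one coordinate for every two consecutive lists. In this coordinate the first list records the vertex that it puts in the position, and the second records the negative of its own choice. All other entries are zero.

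The zero-sum selections correspond to the cliques. We have $k,K\le h^2$, and all entries have absolute value at most $N$. Each $S_i$ is supported on a nonempty set $J_i$ of at most four coordinates.

**Theorem 2** *Let $d=1$, $A>0$ and $c=\mathbf 1$, and let $\gamma$ be part of the input. Testing whether the gap is at most $\gamma$ is NP-hard, and it is W[1]-hard with parameter $\gamma$.*

*Proof* Take the zero-sum instance above. By adding lists $\{0\}$ or zero coordinates, assume $K=k$, and number lists and coordinates from $0$ to $k-1$. Let $e_0,\dots,e_{k-1}$ be the unit vectors. Let $W$ consist of the vectors

$$(k+1)v+e_0-e_1-\dots-e_{k-1}\quad(v\in S_0),\qquad (k+1)v+e_i\quad(v\in S_i,\ i\ge1).$$

If $k$ elements of $W$, with repetitions allowed, sum to $e_0$, then reduction modulo $k+1$ shows that exactly one comes from each list. So such elements exist if and only if the zero-sum instance is solvable.

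Let $H$ be the largest absolute value of an entry in $W$, and put

$$Q=kH+2,\qquad D=kQ,\qquad T=1+D+\dots+D^k .$$

We use *digit coins* $jD^l$ for $1\le j\le D$ and $0\le l<k$, and *vector coins* $\sum_{l<k}(Q+v_l)D^l$ for $v\in W$. All coins lie between $1$ and $T$. Every positive integer below $T$ has a base $D$ expansion with at most $k$ digits from $\{1,\dots,D\}$, and is thus a sum of at most $k$ coins. We claim that $T$ is a sum of at most $k$ coins if and only if the zero-sum instance is solvable.

In ordinary base $D$ notation, adding a digit coin to a number raises the number of nonzero digits by at most one. Indeed, if the affected digit was zero there is no carry. Otherwise that digit was already counted, and a carry creates at most one new nonzero digit.

Suppose that $T$ is a sum of at most $k$ coins, of which $j$ are vector coins, coming from $v^1,\dots,v^j\in W$. The remaining digit coins, at most $k-j$ in number, sum to

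$$\sum_{l<k}t_lD^l,\qquad\text{where } t=(k-j)Q\,\mathbf 1+e_0-(v^1+\dots+v^j).$$

If $j=0$, this number is $T$ and has $k+1$ nonzero digits. If $0<j<k$, then $0<t_l<D$ for all $l$, and it has $k$ nonzero digits. Both cases are impossible, so $j=k$ and the sum is zero. Now $|t_l|<D$ for all $l$, which forces $t=0$, that is, $v^1+\dots+v^k=e_0$. Conversely, such vectors give $k$ coins with sum $T$. This proves the claim.

Let the entries of $A$ be the coins and the number $T+1$. Then $\mathrm{LP}_{\mathbf 1}(b)=b/(T+1)$. By Lemma 1, the gap is at most $k-1$ if and only if each of $1,\dots,T$ is a sum of at most $k$ coins. The construction takes polynomial time, and $\gamma=k-1<h^2$. □

**Theorem 3** *Testing whether the gap is at most 1 is NP-hard in each of the following cases:*

1. *$d=1$, $A>0$, and $c>0$ is given in binary (and likewise for $c<0$);*
2. *$d=1$ and $c\in\{0,1\}^n$;*
3. *$d=2$ and $c\in\{-1,1\}^n$.*

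*Proof* For case 1, take the digit and vector coins of the previous proof. Create items with the following weights and profits: $(1,0)$; $(kp+1,\,p)$ for each coin $p$; and $(k(T+2),\,T+2)$. We maximize the profit subject to total weight exactly $b$. The fractional optimum is $b/k$, so the gap is at most 1 if and only if profit at least $\lfloor b/k\rfloor-1$ can be reached for all $b\ge0$. Subtracting copies of the last item, we may assume $b<k(T+2)$.

Suppose that $T$ is a sum of at most $k$ coins. Then so is $q=\max\{0,\lfloor b/k\rfloor-1\}\le T$. The corresponding items have profit $q$ and weight at most $b$, and we fill up with the first item.

Conversely, consider $b=k(T+1)$. A solution with $j$ coin items and profit $q\ge T$ satisfies $j\ge1$ and $kq+j\le k(T+1)$. Hence $q=T$ and $j\le k$.

Let $A$ be the row of weights and $c$ the negated profit vector. Adding $A^{\mathrm T}$ to $c$ makes all costs positive, and subtracting it makes them negative. Neither operation changes the gap.

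For case 2 we use [8, Theorem 2], which states that the following is NP-hard: given positive integers $a_0,\dots,a_m$, decide whether the semigroup $Z$ of their non-negative integer combinations contains every integer $\ge a_0$. Take $A=(a_0,\dots,a_m,-a_0)$ and $c^{\mathrm T}=(0,\dots,0,1)$. Then $\mathrm{LP}_c(b)=\max\{0,-b/a_0\}$. Since $a_0\in Z$, inequality (3) with $\gamma=1$ holds if and only if $b+(\lceil\mathrm{LP}_c(b)\rceil+1)a_0\in Z$. As $b$ varies, these numbers are exactly the integers $\ge a_0$.

For case 3, extend the instance of case 2 by two variables $x',x''$ of cost zero and the row $(\mathbf 1-c)^{\mathrm T}x+x'-x''$. The new variables can always satisfy the new equation, so the gap is unchanged. Adding the new row to the objective gives the costs $(1,\dots,1,-1)$. □

**Theorem 4** *For $c=\mathbf 1$ and every fixed $\gamma\ge0$, testing whether the gap is at most $\gamma$ is co-W[1]-hard with parameter $d$.*

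*Proof* We start again from the unpadded zero-sum instance. We first build an auxiliary maximization problem, and then move its objective into the matrix.

Enumerate $S_i$ as $v_i(0),v_i(2),v_i(4),\dots$. For the odd indices $t$ in between, let $v_i(t)$ have the entry $kN$ in every coordinate of $J_i$. The non-negative variables are $\xi_{it\tau}$ for each list $i$, each of its indices $t$ and each $\tau\in\{0,1\}^{J_i}$, further $\eta_\tau$ for $\tau\in\{0,1\}^K$, and finally $\alpha$ and $\beta$. With the abbreviation $p_r=\alpha+\sum_\tau\tau_r\eta_\tau$, the constraints are

$$\sum_{t,\tau}\xi_{it\tau}=m_i,\qquad \sum_{t,\tau}t\,\xi_{it\tau}=X_i,\qquad \sum_{t,\tau}\tau_r\xi_{it\tau}-p_r=Y_{ir}\quad(r\in J_i)$$

for $i=1,\dots,k$, together with

$$2\alpha+\sum_\tau\eta_\tau=m,\qquad\beta-\alpha=m' .$$

With $M=9kN$, we maximize the profit

$$2\alpha+\sum_{i,t,\tau}\Bigl(-Mt^2+\sum_{r\in J_i}v_i(t)_r\,\tau_r\Bigr)\xi_{it\tau}.$$

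The rows for $m_1,\dots,m_k,m,m'$ add up to the all-one vector, so the feasible region is bounded. Call an integral right-hand side *bad* if it has a fractional solution, but no integral solution whose profit exceeds the fractional optimum minus 1. We claim that a bad right-hand side exists if and only if the zero-sum instance is solvable.

Suppose that $\sum_iv_i(t_i)=0$ with all $t_i$ even. Take $m_i=m=1$, $X_i=t_i$ and $Y_{ir}=m'=0$. An integral solution has $\alpha=0$ and selects one $\tau\in\{0,1\}^K$, whose restriction is used in every list at index $t_i$. Its profit is $-M\sum_i t_i^2$. The solution with $\alpha=\beta=\xi_{it_i\mathbf 0}=\xi_{it_i\mathbf 1}=1/2$ for all $i$ earns one unit more. So this right-hand side is bad.

Conversely, fix a bad right-hand side. Suppose that a solution has positive mass on $\xi_{it\tau}$ and $\xi_{it'\tau'}$ with $t'\ge t+2$. Moving equal amounts to $\xi_{i,t+1,\tau}$ and $\xi_{i,t'-1,\tau'}$ preserves feasibility. Per unit moved, the quadratic terms gain at least $2M$ and the other terms lose at most $8(k+1)N<2M$. An optimal solution therefore uses at most two consecutive indices $t_i,t_i+1$ in list $i$. The total masses on these indices are integers determined by $m_i$ and $X_i$, and we keep them fixed from now on.

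A vector is a non-negative combination of 0/1 vectors with total mass $a$ exactly when its entries lie in $[0,a]$. The combination can be chosen integral if $a$ and the vector are integral. Hence the coordinates $r$ can be treated separately. For given $p$, the best profit from list $i$ is a constant plus $\sum_{r\in J_i}f_{ir}(p_r)$, where $f_{ir}$ is obtained by distributing $p_r+Y_{ir}$ greedily over the two indices. The function $f_{ir}$ is defined on an interval with integral endpoints. It is linear between consecutive integers, with slope $v_i(t_i)_r$ or $v_i(t_i+1)_r$.

Put $F_r=\sum_{i:\,r\in J_i}f_{ir}$. Up to a constant, the fractional optimum equals

$$\max\Bigl\{2\alpha+\sum_rF_r(p_r):\ \alpha\ge\max\{0,-m'\},\ \ \alpha\le p_r\le m-\alpha,\ \ p_r\in\operatorname{dom}F_r\Bigr\}.$$

Every integral feasible pair $(\alpha,p)$ extends to an integral solution of the same profit. Take an optimal pair and let $j=\lfloor\alpha\rfloor$. If $\alpha=j$, then $p$ can be chosen integral, contradicting badness. So $\alpha>j$ and $m\ge2j+1$.

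Suppose that $m\ge2j+2$. By piecewise linearity, we may assume that each $p_r$ equals $\alpha$, or $m-\alpha$, or an integer in $[j+1,m-j-1]$. Let $\alpha$ vary over $[j,j+1]$, and let the coordinates equal to $\alpha$ or $m-\alpha$ follow it. The pair stays feasible and its profit changes linearly. One endpoint is then an integral optimum, again a contradiction.

Thus $m=2j+1$, so $\alpha-j\le1/2$ and every $p_r$ lies in $(j,j+1)$, at distance at least $\alpha-j$ from both ends. Let $\sigma_r\in\mathbb Z$ be the slope of $F_r$ on $[j,j+1]$. Round $\alpha$ down, and round each $p_r$ to the better of $j$ and $j+1$. The result is feasible and loses at most $(\alpha-j)(2-\sum_r|\sigma_r|)$. Badness forces $\sigma_r=0$ for all $r$.

If the slope of some $f_{ir}$ on $[j,j+1]$ came from an odd index, we would have $\sigma_r\ge kN-(k-1)N>0$. So all these slopes of list $i$ come from the even one of $t_i$ and $t_i+1$. The corresponding elements of $S_1,\dots,S_k$ sum to zero, and the claim is proved.

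The sum of all variables is determined by the right-hand side. We may therefore add a constant to all profit coefficients, without affecting badness, and make them non-negative. For every column $a$ of the system, with profit $\pi$, let $A$ contain the columns $\binom a\ell$ for $\ell=0,\dots,\pi$.

An integral vector $\binom b\ell$ lies in $\operatorname{cone}(A)$ exactly when $\ell\ge0$ and $b$ has a fractional solution of profit at least $\ell$. It is a sum of columns of $A$ exactly when $\ell\ge 0$ and $b$ has an integral solution of profit at least $\ell$. Since $\mathbf 1^{\mathrm T}x$ is determined by $Ax$, the gap of $(A,\mathbf 1)$ is infinite if there is a bad right-hand side, and zero otherwise. The matrix has at most $6k+3$ rows and is built in time $2^K(kN)^{O(1)}$. □

## 4 The case of objectives of one sign

We now turn Theorem 1 into an algorithm. Result (a) is the case $y=0$ of the following statement.

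**Theorem 5** *Let $A$, $c$, $\gamma$ and $y\in\mathbb Q^d$ be given, with total encoding length $L$. Suppose that (2) is never unbounded and that the entries of $w=c-A^{\mathrm T}y$ are all positive or all negative. Put $\kappa=\max_j|w_j|/\min_j|w_j|$. Let $g=\lceil(\gamma+1)/\min_jw_j\rceil$ if $w>0$, and $g=0$ if $w<0$. There is a deterministic algorithm that, in time*

$$\bigl(6\kappa(g+1)^2\bigr)^d\,(n+1)^{\lfloor d/2\rfloor+g}\,L^{O(1)},$$

*either finds a witness or asserts that $(A,c)$ has gap at most $\gamma$. If $w<0$, it also finds the least $\gamma$ for which (3) always holds, or reports that there is none.*

*Proof* We use $u$, $s$, $\rho$ and $\psi$ from Sect. 2, and put $V=(n+1)^s$ and $U=2V\bigl(6\kappa(g+1)^2\bigr)^d$.

*Step 1.* List the bases $B\in\mathcal B(u)$ together with the points of $\Pi^+(B)$, and stop early if $2V+1$ points have been found. In that case their images under $\psi$ include at least $V+1$ distinct points of $R(d/2)$, by Lemma 3. Compute the sums of at most $s$ columns by breadth-first search. There are at most $V$ of them, so one of the images is not such a sum. It is a witness by Lemma 2, and we return it. Otherwise $\Delta(u)\le2V$, and we continue.

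*Step 2.* List $R(\rho)$ by running through the triples $(B,b,k)$ in the proof of Lemma 5 and keeping the points $b+A_Bk$ with $|A_B^{-1}b+k|\le\rho$. There are at most $U$ triples.

*Step 3.* Form the digraph on $R(\rho)$ that has an arc of length $w_j$ from $b$ to $b+a_j$ whenever both points lie in $R(\rho)$. Compute the distance $\delta(b)$ from $0$ to every node $b$. If $w>0$, use Dijkstra's algorithm. If $w<0$, the digraph is acyclic, since a cycle would make (2) unbounded for $b=0$. We then process the nodes in topological order.

*Step 4.* Run through all $B\in\mathcal B(w)$ and all $b\in\Pi(B)$. By Lemma 5 there are $\Delta(w)\le U$ such pairs, and by Lemma 4 each $b$ is a node of the digraph. Compute $\mathrm{LP}_w(b)=w_B^{\mathrm T}A_B^{-1}b$ and return $b$ if

$$\delta(b)-\mathrm{LP}_w(b)\ge\gamma+1.\tag{5}$$

If no point is returned, assert that the gap is at most $\gamma$.

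To prove correctness, consider a point $b$ of Step 4. Every path from $0$ to $b$ gives an integer solution, so $\delta(b)\ge\mathrm{IP}_w(b)$. Hence (5) holds if $b$ is a witness.

If $b$ is not a witness, there is an integral $z\ge0$ with $Az=b$ and $w^{\mathrm T}z<\mathrm{LP}_w(b)+\gamma+1$. Add up the columns used by $z$ in any order. By Lemma 4, all partial sums lie in $R(\rho)$. Thus $\delta(b)\le w^{\mathrm T}z$, and (5) fails.

So (5) identifies exactly the witnesses among the points of Step 4. By Lemma 1, if any witness exists, one is among these points.

If $w<0$, Steps 1–3 do not depend on $\gamma$. A point returned in Step 1 is then a witness for every $\gamma$. Otherwise the least admissible $\gamma$ is the maximum of $\lfloor\delta(b)-\mathrm{LP}_w(b)\rfloor$ over the points of Step 4, and there is none if this maximum is infinite.

Finally, $\log\rho$ and $\log(s+1)$ are polynomial in $L$, so all points and distances have polynomial encoding length. The algorithm handles $O(nU)$ bases, points and arcs, each in time $L^{O(1)}$. □

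**Corollary 1** *Let $d$ be fixed and let $A$ be given in binary.*

1. *For fixed $\gamma$ and positive $c$ given in unary, one can test in polynomial time whether the gap is at most $\gamma$.*
2. *For negative $c$ given in unary, with (2) never unbounded, the gap can be computed in polynomial time.*
3. *If one row of $A$ is positive and given in unary, the gap can be computed in polynomial time for every $c$ given in binary.*

*Proof* The first two statements follow from Theorem 5 with $y=0$. For the third, let $a^{\mathrm T}$ be the positive row, put $\Lambda=3\max_j|c_j|+1$ and take $w=c-\Lambda a$. Then $\frac23\Lambda a_j\le-w_j\le\frac43\Lambda a_j$ for every entry $a_j$ of this row. Hence $w<0$, and $\kappa$ is at most twice the largest entry of the row. □
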